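# The Best Uniform Error of Score Approximation by GELU Networks on the Whole Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximation of the score function uniformly on $\mathbb R^D$, for data obtained by adding Gaussian noise to a Hölder image of a $d$-dimensional cube. In this model, Yakovlev and Puchkin (2025) proved $L^2$ rates for GELU networks that avoid the curse of dimensionality. We give an exact formula for the smallest uniform error over GELU networks of all sizes. When it vanishes, derivatives of any order can be approximated as well. However, for a planar cubic curve, no network approximates the nonlinear part of the score better than the zero function. For smoothness $\beta>1$ and $D\ge3$, we determine the error for a Baire-generic generator up to a factor of two, in terms of the faces of the convex hull of the noiseless data. Under these conditions, uniform approximation is generically impossible exactly when $D\ge 2^d$.

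## 1 Introduction

Diffusion models and approximate Langevin algorithms replace the gradient of a log density, called the score, by a surrogate such as a neural network. Their guarantees depend on the norm in which the surrogate is accurate. Many analyses use the $L^2$ norm under the data distribution. Others require a small error at every point of the ambient space, as in Huggins and Zou (2017) and De Bortoli et al. (2021). De Bortoli (2022) takes an intermediate position and lets the pointwise error grow linearly.

Yakovlev and Puchkin (2025) consider data $g^*(U)+\sigma Z$, where $g^*$ is a $\beta$-Hölder map on $[0,1]^d$ and $Z$ is a standard Gaussian vector in $\mathbb R^D$. They approximate the score and its derivatives up to any fixed order with $L^2$ error $\widetilde{\mathcal O}(\varepsilon^\beta)$, using GELU networks with $\widetilde{\mathcal O}(\varepsilon^{-d})$ non-zero weights. They single out the behaviour at infinity as a main difficulty, and their networks have controlled derivatives on all of $\mathbb R^D$. Pointwise accuracy, however, is obtained only on a large cube.

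Later results also avoid the far field. Mu et al. (2026) work on a bounded neighbourhood of the support. Luo et al. (2026) obtain a bound on the whole space for a modified, "Gaussian-blanket" score, whose nonlinear part decays at infinity. This leaves the following question.

> *If the size of the network is unrestricted, how well can the score and its derivatives be approximated uniformly on $\mathbb R^D$?*

**Contribution.** We show that the answer is often a positive constant, which we identify.

1. We give an exact formula for the best uniform error. If it is zero, uniform approximation extends to all derivatives (Theorem 3.2).
2. We evaluate the error for every analytic planar curve not contained in a line (Theorem 3.3). For one cubic it equals the error of the zero network, and no derivative can be approximated either (Corollary 3.4).
3. For $\beta>1$ and $D\ge3$, we show that the error for a generic generator lies between $\Delta/2$ and $\Delta$. Here $\Delta$ is the length of the longest chord of a certain type on the boundary of the convex hull (Theorem 3.5). This gives the sharp threshold $D=2^d$ (Corollary 3.6).
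4. We prove lower bounds for explicit polynomial generators in high dimension, and give a smooth curve that also defeats attention and normalization layers (Propositions 3.7 and 3.8).

The general framework has precedents. For bounded sigmoidal activations, van Nuland (2024) identified the uniform closure of networks with at least two hidden layers as the algebra generated by sigmoids of affine functions. The flags used below are the points of the astral space of Dudík, Schapire and Telgarsky (2022). Theorem 3.2(i) is a distance formula for GELU in this framework. Limits of exponential families along nested faces were studied by Csiszár and Matúš (2005). Our main contribution is the evaluation of the distance for score functions.

**Paper structure.** Section 2 contains definitions, and Section 3 states the results. Section 4 proves the three theorems. The appendices contain the remaining proofs and the classical facts we use.

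**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_1,e_2,\dots$ for the standard basis, $\mathcal B(x,R)$ for a closed ball, and $t_+=\max\{t,0\}$. For a bounded set $A$, $\operatorname{rad}A$ is the smallest radius of a closed ball containing $A$.

## 2 Preliminaries and notations

**Norms.** For a function $f$ on $\mathbb R^D$, let $\|f\|_{L^\infty}=\sup_y\|f(y)\|$. Let $\|f\|_{W^{m,\infty}}$ be the largest $L^\infty$ norm of its partial derivatives of order at most $m$. Both norms are always taken over the whole space.

**Smoothness spaces.** Fix $\beta,H>0$, and let $k$ be the largest integer strictly below $\beta$. The class $\mathcal G$ consists of the maps $g:[0,1]^d\to\mathcal B(0,1)\subset\mathbb R^D$ with two properties. The partial derivatives of each coordinate up to order $k$ are bounded by $H$. Those of order $k$ are $(\beta-k)$-Hölder with constant $H$ with respect to $\|\cdot\|_\infty$.

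By the Arzelà–Ascoli theorem, $\mathcal G$ is compact in the uniform distance. If $\beta>1$, convergence in $\mathcal G$ implies convergence in $C^1$. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathcal G$.

**Neural networks.** Let $\mathrm{GELU}(t)=t\,\Phi(t)$, where $\Phi$ is the standard normal distribution function. We denote by $\mathsf{NN}$ the class of all feedforward GELU networks from $\mathbb R^D$ to $\mathbb R^D$, with no restriction on depth, width or weights. Since $t=\mathrm{GELU}(t)-\mathrm{GELU}(-t)$, this class is a vector space containing the affine maps, and skip connections add nothing to it. Every network has bounded derivatives of each positive order.

**Flags.** The next definition lists the ways of going to infinity that affine functions can tell apart.

**Definition 2.1.** A *flag* is a tuple $F=(v_1,\dots,v_r;z)$, where $0\le r\le D$, the vectors $v_i$ are orthonormal, and $z$ is orthogonal to all of them. Write $y=\sum_i t_iv_i+y^\perp$, with $y^\perp$ orthogonal to the $v_i$. For $j\in\mathbb N$, put
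$$
V_j(F)=\{y:\ t_1>jt_2,\ \dots,\ t_{r-1}>jt_r,\ t_r>j,\ \|y^\perp-z\|_\infty<1/j\}.
$$
We write $y\to F$ for convergence along this decreasing family of sets. The *cluster set* of a bounded function $f$ is
$$
\mathcal C(f,F)=\bigcap_{j}\overline{f(V_j(F))}.
$$

Thus $y\to F$ means that $t_1\gg\dots\gg t_r\gg1$ and $y^\perp\to z$. For $r=0$ this is ordinary convergence to $z$. For $r\ge1$ it implies $\|y\|\to\infty$ and $y/\|y\|\to v_1$.

Every affine function has a limit in $[-\infty,\infty]$ as $y\to F$. The limit is infinite if the coefficient of some $t_i$ is non-zero, with the sign of the first such coefficient. Otherwise it is finite.

## 3 Main results

We work in the model of Yakovlev and Puchkin (2025).

**Assumption 3.1.** The data are $X_0=g^*(U)+\sigma Z$, where $g^*\in\mathcal G$, $\sigma>0$, and $U\sim\mathrm{Un}([0,1]^d)$ and $Z\sim\mathcal N(0,I_D)$ are independent.

Let $M=g^*([0,1]^d)$, let $K$ be its convex hull, and let $K_v$ be the face of $K$ on which $\langle v,\cdot\rangle$ is maximal. The law $\nu_y$ of $g^*(U)$ given $X_0=y$ has support $M$, and
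$$
\nu_y(\mathrm dx)\propto e^{\langle y,x\rangle/\sigma^2}\nu_0(\mathrm dx).
$$
The score of $X_0$ is
$$
s^*(y)=\frac{f^*(y)-y}{\sigma^2},\qquad f^*(y)=\int x\,\nu_y(\mathrm dx).
$$
We study the quantity
$$
\mathcal E=\mathcal E(g^*,\sigma)=\inf_{\bar f\in\mathsf{NN}}\|\bar f-f^*\|_{L^\infty}=\sigma^2\inf_{\bar s\in\mathsf{NN}}\|\bar s-s^*\|_{L^\infty}.
$$
The choice $\bar f=0$ gives $\mathcal E\le1$.

**Theorem 3.2** (the best uniform error). *Under Assumption 3.1, the following statements hold.*

*(i) We have*
$$
\mathcal E=\sup_F\ \operatorname{rad}\mathcal C(f^*,F),
$$
*where $F$ ranges over all flags. The infimum defining $\mathcal E$ is unchanged if $\bar f$ is required to have two hidden layers.*

*(ii) If $\mathcal E=0$, then for all $m\in\mathbb N$ and $\varepsilon>0$ there is $\bar f\in\mathsf{NN}$ with two hidden layers such that $\|\bar f-f^*\|_{W^{m,\infty}}\le\varepsilon$.*

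*(iii) If $\omega\ge1$ and $\omega(y)\to\infty$ as $\|y\|\to\infty$, then $\inf_{\bar f\in\mathsf{NN}}\|(\bar f-f^*)/\omega\|_{L^\infty}=0$.*

Claim (iii), which also follows from van Nuland (2024), shows that the uniform norm is the borderline case. Allowing the error to grow, however slowly, removes every obstruction.

The lower bound in (i) only needs the activation to be continuous and to differ from an affine function by $o(1)$ at each of $\pm\infty$. Hence $\mathcal E$ also bounds from below the error of ReLU, SiLU, softplus and tanh networks.

For analytic planar curves the formula becomes explicit.

**Theorem 3.3** (planar curves). *Grant Assumption 3.1 with $d=1$ and $D=2$. Suppose that $g^*$ is real-analytic on $[0,1]$ and that $M$ is not contained in a line. For a unit vector $v$, consider the zeros of*
$$
u\mapsto\max_{[0,1]}\langle v,g^*\rangle-\langle v,g^*(u)\rangle .
$$
*Let $K_v^\circ$ be the convex hull of the points $g^*(u)$ over the zeros of highest multiplicity. Then, for every $\sigma>0$,*
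$$
\mathcal E=\frac12\sup_{\|v\|=1}\operatorname{dist}_{\mathrm H}(K_v,K_v^\circ),
$$
*where $\operatorname{dist}_{\mathrm H}$ is the Hausdorff distance.*

**Corollary 3.4** (a cubic for which no network beats zero). *Let $d\ge1$, $D\ge2$, $H\ge6$, $\beta>0$, and*
$$
g^*(u)=\big(2u_1-1,\ -u_1(1-u_1)^2,\ 0,\dots,0\big).
$$
*Then $g^*\in\mathcal G$ and $\mathcal E=1$ for every $\sigma>0$. Moreover, every $\bar f\in\mathsf{NN}$ satisfies*
$$
\|\partial_1(\bar f_1-f_1^*)\|_{L^\infty}\ge\frac1{2\sigma^2},
\qquad
\|\partial_1^k(\bar f_1-f_1^*)\|_{L^\infty}\ge\frac{\sup|\tanh^{(k)}|}{\sigma^{2k}}\quad(k\ge2).
$$

Consequently, the $L^2$ norm in Theorem 3.2 of Yakovlev and Puchkin (2025) cannot be replaced by the uniform norm, at any cost in size and for any order of derivative. For the same reason, a uniform error below $\sigma^{-2}$ is not an attainable hypothesis in sampling theorems for this distribution and these networks. The obstruction lies far from the data and does not affect guarantees stated in $L^2$.

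The mechanism is as follows. Far from the origin, the posterior switches between the two ends of the cubic along a logarithmic curve, which affine functions cannot follow. This effect is delicate: replacing $(1-u_1)^2$ by $1-u_1$ gives $\mathcal E=0$ in the plane. In three or more dimensions there is a second obstruction, since the switch can take place along a curved cone. It turns out to be typical.

Let $\beta>1$. For $g\in\mathcal G$ and $v\ne0$, let $T(g,v)$ be the set of maximizers of $\langle v,g\rangle$ on $[0,1]^d$. Call $a\in T(g,v)$ *flat* if $\partial_i\langle v,g\rangle(a)=0$ for at least one $i$. A maximizer that is not flat must be a vertex of the cube. Define
$$
\Delta(g)=\max\big\{\|g(a)-g(b)\|:\ \|v\|=1,\ a,b\in T(g,v),\ a\text{ is flat}\big\},
$$
with $\max\emptyset=0$. This quantity does not involve $\sigma$.

**Theorem 3.5** (the error for a generic generator). *Grant Assumption 3.1 with $\beta>1$.*

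*(i) For all $g^*\in\mathcal G$ and $\sigma>0$, we have $\mathcal E\le\Delta(g^*)$.*

*(ii) If $D\ge3$, then a generic $g^*\in\mathcal G$ satisfies $\mathcal E\ge\Delta(g^*)/2$ for all $\sigma>0$.*

**Corollary 3.6** (a sharp dimension threshold). *Let $\beta>1$ and $D\ge3$.*

*(i) If $D\ge2^d$, then $\Delta(g)>0$ for every non-constant $g\in\mathcal G$. In particular, a generic $g^*$ satisfies $\inf_{\sigma>0}\mathcal E>0$.*

*(ii) If $D<2^d$, there is a non-empty open subset of $\mathcal G$ on which $\mathcal E=0$ for all $\sigma>0$.*

So a small intrinsic dimension, which is what makes $L^2$ approximation cheap, generically makes uniform approximation impossible. The number $2^d$ counts the vertices of the latent cube. The next result needs no Baire category argument, and it applies in dimension polynomial in $d$.

**Proposition 3.7** (generators spanning the quartics). *Grant Assumption 3.1. Suppose that every polynomial in $u$ of degree at most four has the form $c+\langle p,g^*(u)\rangle$ with $c\in\mathbb R$ and $p\in\mathbb R^D$. Then, for every $\sigma>0$,*
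$$
\frac{\operatorname{diam}M}{2}\le\mathcal E\le\operatorname{rad}M\le\frac{\operatorname{diam}M}{\sqrt2}.
$$

The hypothesis holds for Lebesgue-almost every polynomial generator of degree $n\ge4$ when $D\ge\binom{d+n}{d}-1$, because the matrix of non-constant coefficients then has full column rank. For such data, no network improves on the best constant by more than a factor $\sqrt2$.

Finally, richer architectures do not remove the obstruction for all smooth generators.

**Proposition 3.8** (other architectures). *Let $d=1$, $D=2$, $H\ge2$ and $\beta>0$. There is an infinitely differentiable $g^*\in\mathcal G$ with the following property. For every $\sigma>0$ and every map $\bar f$ such that $\bar f_1(0,t)$ has a limit in $[-\infty,\infty]$ as $t\to\infty$, we have $\|\bar f-f^*\|_{L^\infty}\ge1$.*

By Lemma C.3, this covers every finite composition of arithmetic operations, maxima, roots, $\exp$, $\log$ and $\Phi$. Softmax attention, gating and layer normalization are therefore included.

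We note the limits of these results. When $\mathcal E=0$, we prove no bound on the size of the network. Theorem 3.5(ii) does not cover $\beta\le1$ or $D\le2$, and it leaves a gap of a factor of two.

## 4 Proofs of the theorems

### 4.1 Proof of Theorem 3.2

Steps 1–3 prove the formula in (i) for an arbitrary bounded function $f:\mathbb R^D\to\mathbb R^D$ in place of $f^*$. Put $\rho=\sup_F\operatorname{rad}\mathcal C(f,F)$.

**Step 1: networks are asymptotically affine along a flag.** We claim that for every $\bar f\in\mathsf{NN}$ and every flag $F$ there is an affine map $A$ such that
$$
\bar f(y)-A(y)\to0\quad\text{as }y\to F. \tag{1}
$$
We argue by induction over the layers. Suppose that a neuron receives $\ell(y)+o(1)$ with $\ell$ affine. If $\ell\to+\infty$, its output is $\ell(y)+o(1)$. If $\ell\to-\infty$, its output is $o(1)$. If $\ell\to c\in\mathbb R$, its output is $\mathrm{GELU}(c)+o(1)$. Affine combinations preserve this form, which proves (1).

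Now let $\|\bar f-f\|_{L^\infty}=\varepsilon<\infty$. Then $\bar f$ is bounded, so by (1) it has a finite limit $x$ as $y\to F$. Hence $\mathcal C(f,F)\subseteq\mathcal B(x,\varepsilon)$. Since $F$ was arbitrary, $\varepsilon\ge\rho$.

**Step 2: a finite partition of unity.** We use the following compactness property, proved in Appendix A.1.

**Lemma 4.1.** *For any choice of integers $j(F)\in\mathbb N$, finitely many of the sets $V_{j(F)}(F)$ cover $\mathbb R^D$.*

Fix $\eta>0$. Since $f$ is bounded, for every flag $F$ there are $x_F\in\mathbb R^D$ and $j(F)$ such that
$$
f(V_{j(F)}(F))\subseteq\mathcal B(x_F,\rho+\eta).
$$
By Lemma 4.1, there are flags $F_1,\dots,F_N$ for which the smaller sets $V_{2j(F_i)}(F_i)$ cover $\mathbb R^D$.

Each set $V_j(F)$ is an intersection of finitely many half-spaces $\{\ell>0\}$. By Definition 2.1, each of these affine functions $\ell$ is bounded away from zero on $V_{2j}(F)$. We rescale them so that $\ell\ge1$ there.

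Let $\psi(t)=t_+-(t-1)_+$, and let $\chi_i$ be the product of the functions $\psi\circ\ell$ associated with $V_{j(F_i)}(F_i)$. Then $\chi_i=1$ on $V_{2j(F_i)}(F_i)$ and $\chi_i=0$ outside $V_{j(F_i)}(F_i)$. In particular, $\sum_i\chi_i\ge1$. The function
$$
\tilde f=\frac{\sum_i\chi_i\,x_{F_i}}{\max\{1,\sum_i\chi_i\}}
$$
is, at each $y$, a convex combination of points within distance $\rho+\eta$ of $f(y)$. Therefore $\|\tilde f-f\|_{L^\infty}\le\rho+\eta$.

**Step 3: implementation with two hidden layers.** We have $\tilde f=G(\psi\circ\ell_1,\dots,\psi\circ\ell_p)$ for affine functions $\ell_1,\dots,\ell_p$ and a continuous map $G$ on $\mathbb R^p$. As $\lambda\to\infty$, the function $\mathrm{GELU}(\lambda t)/\lambda$ tends to $t_+$ uniformly on $\mathbb R$. Thus two neurons approximate $\psi$ uniformly, with values in $[-1,2]$.

On $[-1,2]^p$, the map $G$ is uniformly continuous, and by Lemma C.1 it is a uniform limit of networks with one hidden layer. Composing the two approximations gives a network within $\eta$ of $\tilde f$. This proves (i).

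**Step 4: derivatives and weights.** The derivatives of $f^*$ of order $k$ are $\sigma^{-2k}$ times joint cumulants of $\nu_y$, so they are bounded. Hence there is a smooth, compactly supported probability density $\kappa$ with $\|f^**\kappa-f^*\|_{W^{m,\infty}}\le\varepsilon/3$.

Suppose that $\mathcal E=0$. For any network $f_0$,
$$
\|(f_0-f^*)*\kappa\|_{W^{m,\infty}}\le\|f_0-f^*\|_{L^\infty}\max_{|\mathbf k|\le m}\|\partial^{\mathbf k}\kappa\|_{L^1}.
$$
By (i), we can choose $f_0$ with two hidden layers so that the right-hand side is at most $\varepsilon/3$. The derivatives of $f_0$ of orders $1,\dots,m+1$ are bounded. Therefore Riemann sums $\sum_i\lambda_if_0(\cdot-z_i)$ converge to $f_0*\kappa$ in $W^{m,\infty}$. These sums are networks with two hidden layers, and (ii) follows.

For (iii), let $\chi$ be continuous and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $\mathcal B(0,R)$. All cluster sets of $\chi f^*$ are single points, so $\chi f^*$ is a uniform limit of networks. Also
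$$
\|(\chi f^*-f^*)/\omega\|_{L^\infty}\le\sup_{\|y\|>R}1/\omega(y),
$$
which tends to zero as $R\to\infty$. ∎

### 4.2 Proof of Theorem 3.3

The following lemma, proved in Appendix A.2, is used here and in the next proof. It holds in all dimensions.

**Lemma 4.2.** *Grant Assumption 3.1.*

*(i) If $\|y\|\to\infty$ and $y/\|y\|\to v$, then every weak limit point of $\nu_y$ is supported on $M\cap K_v$. In particular, $\mathcal C(f^*,F)\subseteq K_{v_1}$ for every flag with $r\ge1$.*

*(ii) As $\tau\downarrow0$, every limit point of the sets $K_{v+\tau p}$ lies in $K_v$ and maximizes $\langle p,\cdot\rangle$ there.*

*(iii) Let $F=(v_1,\dots,v_r;0)$ and $p_n=\sum_ip_{n,i}v_i$, where $p_{n,i}>np_{n,i+1}$ for $i<r$ and $p_{n,r}>0$. If $K_{p_n}\to\{x\}$ in the Hausdorff distance, then $x\in\mathcal C(f^*,F)$.*

**Step 1: the limit along a normal ray.** If $r=0$, or if $K_{v_1}$ is a point, the cluster set is a point. It remains to consider flags beginning with a vector $v$ for which $K_v=[x_-,x_+]$ is a segment. Let $e$ be the unit vector pointing from $x_-$ to $x_+$. Write $K_v^\circ=[x_-^\circ,x_+^\circ]$, with the same orientation.

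The function in the statement is analytic and not identically zero. So it has finitely many zeros $u_i$, of multiplicities $k_i$. Consider the integral
$$
\int_0^1\exp\Big\{\frac{t\big(\langle v,g^*(u)\rangle-\max\langle v,g^*\rangle\big)-\|g^*(u)\|^2/2}{\sigma^2}\Big\}\,\mathrm du .
$$
By Laplace's method, a small neighbourhood of $u_i$ contributes $(c_i+o(1))\,t^{-1/k_i}$ as $t\to\infty$, where $c_i>0$. The rest of the interval contributes an exponentially small amount. Hence $\nu_{tv}$ converges weakly to a measure $\lambda$ whose support has convex hull $K_v^\circ$.

**Step 2: flags with $r=1$.** Let $F=(v;\tau_0e)$. As $t\to\infty$ and $\tau\to\tau_0$, the measure $\nu_{tv+\tau e}$ converges to the probability measure proportional to $e^{\tau_0\langle e,x\rangle/\sigma^2}\lambda(\mathrm dx)$. Thus $\mathcal C(f^*,F)$ consists of the mean of this measure, which we denote by $x(\tau_0)$. Note that $x(\tau_0)\to x_+^\circ$ as $\tau_0\to\infty$.

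**Step 3: flags with $r=2$.** Let $F=(v,e;0)$. By Lemma 4.2(i), the cluster set lies in $[x_-,x_+]$. The function $\tau\mapsto\langle e,f^*(tv+\tau e)\rangle$ is non-decreasing, because its derivative is a variance divided by $\sigma^2$. So every cluster point $x$ satisfies $\langle e,x\rangle\ge\langle e,x(\tau_0)\rangle$ for all $\tau_0$. This gives
$$
\mathcal C(f^*,F)\subseteq[x_+^\circ,x_+].
$$

Both endpoints belong to the cluster set. Indeed, $x(\tau_0)\in\overline{f^*(V_j(F))}$ whenever $\tau_0>j$, and letting $\tau_0\to\infty$ gives $x_+^\circ$. Parts (ii) and (iii) of Lemma 4.2, with $p_n=v+e/(2n)$, give $x_+$.

The radius of the cluster set is therefore $\|x_+-x_+^\circ\|/2$. In the same way, the flag $(v,-e;0)$ gives $\|x_--x_-^\circ\|/2$. Theorem 3.2(i) finishes the proof. ∎

### 4.3 Proof of Theorem 3.5

**Step 1: the upper bound.** By Theorem 3.2(i), it suffices to bound the radius of $\mathcal C(f^*,F)$ for a flag with $r\ge1$. Let $v=v_1$. If $T(g^*,v)$ contains a flat point $a$, then
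$$
\mathcal C(f^*,F)\subseteq K_v\subseteq\mathcal B\big(g^*(a),\Delta(g^*)\big).
$$

Otherwise, $T(g^*,v)$ consists of vertices $c$ of the cube, and $\langle v,g^*\rangle$ has a strictly negative derivative along every edge leaving such a vertex. Since $g^*\in C^1$, there are disjoint neighbourhoods $N_c$ and $\kappa>0$ such that
$$
\langle y,g^*(u)-g^*(c)\rangle\le-\kappa\|y\|\,\|u-c\|_1,\qquad u\in N_c,
$$
whenever $y/\|y\|$ is close enough to $v$.

Substitute $u=c+\xi/\|y\|$ and apply dominated convergence. For every continuous $\varphi$, as $y\to F$,
$$
\int_{N_c}\varphi(u)\exp\Big\{\frac{\langle y,g^*(u)\rangle-\|g^*(u)\|^2/2}{\sigma^2}\Big\}\mathrm du
=\big(\lambda_c\varphi(c)+o(1)\big)\,\|y\|^{-d}e^{\langle y,g^*(c)\rangle/\sigma^2},
$$
where $\lambda_c>0$ does not depend on $y$ or $\varphi$. The rest of the cube contributes exponentially less. Hence $f^*(y)=\sum_c\pi_c(y)g^*(c)+o(1)$, where
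$$
\frac1{\pi_c(y)}=\sum_{c'}\frac{\lambda_{c'}}{\lambda_c}\,e^{\langle y,\,g^*(c')-g^*(c)\rangle/\sigma^2}.
$$
Each exponent is linear in $y$, so it has a limit in $[-\infty,\infty]$. Thus every $\pi_c$ converges, and the cluster set is a point. This proves (i).

**Step 2: the obstruction created by two contact points.** Suppose that $T(g,v)=\{a,b\}$ and $g(a)\ne g(b)$. Fix disjoint compact neighbourhoods $N_a$ and $N_b$ of these points in the cube, and put
$$
h_a(p)=\max_{N_a}\langle p,g\rangle,\qquad h_b(p)=\max_{N_b}\langle p,g\rangle .
$$

**Lemma 4.3.** *In this situation, for any $\beta>0$, suppose that some $w$ orthogonal to $g(a)-g(b)$ satisfies*
$$
h_a(v+\tau w)\ne h_b(v+\tau w)\quad\text{for arbitrarily small }\tau>0. \tag{2}
$$
*Then $\mathcal E(g,\sigma)\ge\|g(a)-g(b)\|/2$ for every $\sigma>0$.*

The proof is in Appendix A.3. It exhibits one flag whose cluster set contains both $g(a)$ and $g(b)$.

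**Step 3: a small perturbation produces the obstruction.** Call $g_0\in\mathcal G$ *regular* if it is $C^\infty$ and lies in $(1-\eta)\mathcal G$ for some $\eta>0$. Adding a sufficiently small multiple of any smooth map to a regular generator gives another regular generator.

Regular generators are dense. To see this, let $\kappa$ be a smooth probability density with compact support in $(0,1)^d$. For $g\in\mathcal G$, the maps
$$
u\mapsto(1-\eta)\int g\big((1-\eta)u+\eta z\big)\kappa(z)\,\mathrm dz
$$
are regular and converge to $g$ as $\eta\downarrow0$.

**Lemma 4.4.** *Let $\beta>1$ and $D\ge3$, and let $g_0$ be regular. Every neighbourhood of $g_0$ in $\mathcal G$ contains a generator $g$ such that $\mathcal E(g,\sigma)\ge\Delta(g_0)/2$ for all $\sigma>0$.*

The proof is in Appendix A.4.

**Step 4: the Baire argument.** Consider the tuples $(g,v,a,b)$ with $g\in\mathcal G$, $\|v\|=1$, $a,b\in T(g,v)$ and $a$ flat. They form a compact set, because convergence in $\mathcal G$ implies convergence in $C^1$. Therefore $\{g:\Delta(g)\ge q\}$ is closed for every $q>0$.

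For $n\in\mathbb N$ and rationals $0<q'<q$, let $\mathcal Z_{n,q,q'}$ be the set of $g^*\in\mathcal G$ satisfying both of the following conditions:

- $\Delta(g^*)\ge q$;
- $\|\bar f-f^*\|_{L^\infty}\le q'/2$ for some $\sigma\in[1/n,n]$ and some network $\bar f$ whose depth, width and absolute weights are at most $n$.

This set is closed. Indeed, the network parameters and $\sigma$ range over a compact set, and for each fixed $y$ the vector $\bar f(y)-f^*(y)$ is continuous in these variables and in $g^*$.

The set also has empty interior. An open subset of it would contain a regular $g_0$ with $\Delta(g_0)\ge q$. By Lemma 4.4, it would then contain a generator with $\mathcal E\ge q/2>q'/2$ for all $\sigma$, which contradicts the second condition.

By Baire's theorem, the complement of the countably many sets $\mathcal Z_{n,q,q'}$ is a dense $G_\delta$. Suppose that $\mathcal E(g^*,\sigma)<\Delta(g^*)/2$ for some $\sigma$. Choosing $2\mathcal E<q'<q<\Delta(g^*)$ and $n$ large places $g^*$ in one of these sets. This proves (ii). ∎

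## A Proofs of the auxiliary results

### A.1 Proof of Lemma 4.1

Suppose that no finite subfamily covers $\mathbb R^D$. Then the complements of the sets $V_{j(F)}(F)$ have the finite intersection property, so they all belong to some ultrafilter $\mathcal U$ on $\mathbb R^D$. All limits below are taken along $\mathcal U$.

We construct a flag recursively. Given $v_1,\dots,v_i$, let $\Pi_i$ be the projection onto their orthogonal complement, with $\Pi_0=I_D$. If $\lim\|\Pi_iy\|<\infty$, stop and set $z=\lim\Pi_iy$. Otherwise set $v_{i+1}=\lim\Pi_iy/\|\Pi_iy\|$. In the second case, $t_{i+1}=\langle y,v_{i+1}\rangle\to\infty$ and $\|\Pi_{i+1}y\|/t_{i+1}\to0$.

The process stops after at most $D$ steps. The resulting flag $F$ satisfies $V_j(F)\in\mathcal U$ for every $j$. This contradicts the choice of $\mathcal U$. ∎

### A.2 Proof of Lemma 4.2

(i) Let $h=\max_M\langle v,\cdot\rangle$ and $\delta>0$. Suppose that $\|y/\|y\|-v\|\le\delta/2$. If $x,x'\in M$ satisfy $\langle v,x\rangle\le h-3\delta$ and $\langle v,x'\rangle>h-\delta$, then $\langle y,x'-x\rangle\ge\delta\|y\|$. Hence
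$$
\nu_y\{\langle v,x\rangle\le h-3\delta\}\le\frac{e^{-\delta\|y\|/\sigma^2}}{\nu_0\{\langle v,x\rangle>h-\delta\}}\to0 .
$$
The denominator is positive because $\nu_0$ has support $M$.

(ii) Let $\tau_n\downarrow0$, $x_n\in K_{v+\tau_np}$ and $x_n\to x$. By continuity, $x\in K_v$. For $x'\in K_v$, we have $\langle v+\tau_np,x_n-x'\rangle\ge0$ and $\langle v,x_n-x'\rangle\le0$. Therefore $\langle p,x_n-x'\rangle\ge0$, and we pass to the limit.

(iii) Fix $j$. For $n\ge j$, the point $tp_n$ lies in $V_j(F)$ for all large $t$. By (i), the set $\overline{f^*(V_j(F))}$ meets $K_{p_n}$. Letting $n\to\infty$ shows that it contains $x$. ∎

### A.3 Proof of Lemma 4.3

The vector $v$ is orthogonal to $g(a)-g(b)$, and the functions $h_a,h_b$ are positively homogeneous with $h_a(v)=h_b(v)$. By (2), $w$ is therefore not parallel to $v$. Removing the component of $w$ along $v$ and rescaling preserves (2). So we may assume that $v$ and $w$ are orthonormal.

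After exchanging $a$ and $b$ if necessary, there are $\tau_n\in(0,1/n)$ such that $h_a(v+\tau_nw)>h_b(v+\tau_nw)$. Let $e$ be the unit vector pointing from $g(a)$ to $g(b)$, and consider the flag $F=(v,w,e;0)$.

Choose $\delta_n\in(0,\tau_n/n)$ so small that $h_a>h_b$ still holds at
$$
p_n=v+\tau_nw+\delta_ne .
$$
Since $p_n\to v$, the maximizers of $\langle p_n,g\rangle$ can accumulate only at $a$ or $b$. None of them lies in $N_b$, so they converge to $a$. Thus $K_{p_n}\to\{g(a)\}$, and Lemma 4.2(iii) gives $g(a)\in\mathcal C(f^*,F)$.

Next, the functional $\langle w+e/(2n),\cdot\rangle$ is maximized on $K_v=[g(a),g(b)]$ only at $g(b)$. By Lemma 4.2(ii), there is $\tau_n'\in(0,1/n)$ such that
$$
p_n'=v+\tau_n'\big(w+e/(2n)\big)
$$
satisfies $K_{p_n'}\subseteq\mathcal B(g(b),1/n)$. Lemma 4.2(iii) gives $g(b)\in\mathcal C(f^*,F)$.

The cluster set contains both points, and the claim follows from Theorem 3.2(i). ∎

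### A.4 Proof of Lemma 4.4

We may assume that $\Delta(g_0)>0$. Let $v,a,b$ attain the maximum in its definition, with $a$ flat. Then there is a direction $\zeta\in\{\pm e_i\}$, pointing from $a$ into the cube, such that $\partial_\zeta\langle v,g_0\rangle(a)=0$. Since $D\ge3$, there is a unit vector $w$ orthogonal to both $v$ and $g_0(a)-g_0(b)$.

**Step 1: isolating the two contact points.** For small $\eta,\eta'>0$, put
$$
g_1(u)=g_0(u)-\eta\|u-a\|^2\|u-b\|^2\,v+\eta'\langle u-a,\zeta\rangle\|u-b\|^2\,w .
$$
This generator is regular and agrees with $g_0$ at $a$ and $b$. It satisfies $T(g_1,v)=\{a,b\}$ and $\partial_\zeta\langle v,g_1\rangle(a)=0$. Moreover,
$$
\partial_\zeta\langle w,g_1\rangle(a)=\partial_\zeta\langle w,g_0\rangle(a)+\eta'\|a-b\|^2 .
$$
We choose $\eta'$ so that this number is non-zero. Keeping $g_1$ fixed, we replace $w$ by $-w$ if necessary to make it positive.

For every $\tau>0$, the function $\langle v+\tau w,g_1\rangle$ now has a positive derivative at $a$ in the direction $\zeta$. Consequently, for $g_1$,
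$$
h_a(v+\tau w)>\langle v+\tau w,g_1(a)\rangle . \tag{3}
$$
If (2) holds for $g_1$, Lemma 4.3 completes the proof.

**Step 2: breaking a tie.** Otherwise, $h_a(v+\tau w)=h_b(v+\tau w)$ for $g_1$ and all small $\tau>0$. Take a smooth $\chi\ge0$ that equals one on $N_a$ and zero on $N_b$. For small $\eta''>0$, put
$$
g_2(u)=g_1(u)-\eta''\chi(u)\|u-a\|^2\,v .
$$
Again $T(g_2,v)=\{a,b\}$, and the values at $a$ and $b$ are unchanged. The function $h_b$ is also unchanged.

On the other hand, $\langle v+\tau w,g_2\rangle$ is strictly below the old value of $h_a(v+\tau w)$ at every point of $N_a$. For $u\ne a$ this is due to the new term, and for $u=a$ it is (3). Since $N_a$ is compact, $h_a(v+\tau w)$ strictly decreases. Thus (2) holds for $g_2$, and Lemma 4.3 applies. ∎

## B Proofs of the corollaries and propositions

### B.1 Proof of Corollary 3.4

We have $\|g^*\|^2=1-4u_1(1-u_1)+u_1^2(1-u_1)^4\le1$, and all derivatives of the coordinates are bounded by $6$. So $g^*\in\mathcal G$. The function $f^*$ depends only on $(y_1,y_2)$, and the restriction of a network to a plane is a network. It therefore suffices to treat $d=1$ and $D=2$.

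For $v=e_2$, the zeros in Theorem 3.3 are $u=0$, of multiplicity one, and $u=1$, of multiplicity two. Thus $K_v=[-e_1,e_1]$ and $K_v^\circ=\{e_1\}$, which gives $\mathcal E=1$.

For each $t$, the function $\tau\mapsto f_1^*(\tau,t)$ increases from $-1$ to $1$. Let $\tau(t)$ be its zero. For fixed $\tau$, we have $f_1^*(\tau,t)\to1$ as $t\to\infty$, by Step 2 of Section 4.2. Hence $\tau(t)\to-\infty$. For fixed $\delta>0$, we have $f_1^*(-\delta t,t)\to-1$, by Lemma 4.2(i). Hence $\tau(t)/t\to0$.

Put $y_t=(\tau(t),t)$. By Lemma 4.2(i), every limit point of $\nu_{y_t}$ is supported on $\{\pm e_1\}$, and it has mean zero. So $\nu_{y_t}\to(\delta_{e_1}+\delta_{-e_1})/2$, and
$$
f_1^*(y_t+\sigma^2\xi e_1)\to\tanh\xi\qquad\text{for every }\xi\in\mathbb R .
$$

For each $\xi$, the points $y_t+\sigma^2\xi e_1$ converge to the same flag $(e_2,-e_1;0)$. By (1), there is a constant $\alpha$ such that
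$$
\bar f_1(y_t+\sigma^2\xi e_1)-\bar f_1(y_t)\to\alpha\xi .
$$
Suppose that $|\partial_1^k(\bar f_1-f_1^*)|\le\varepsilon$ everywhere, where $k\ge1$. Passing to the limit in finite differences of order $k$ yields
$$
\sup_\xi\Big|\frac{\mathrm d^k}{\mathrm d\xi^k}(\tanh\xi-\alpha\xi)\Big|\le\sigma^{2k}\varepsilon .
$$
For $k\ge2$, this is the claimed bound. For $k=1$, the left-hand side is at least $1/2$, since $\tanh'$ takes every value in $(0,1]$. ∎

### B.2 Proof of Corollary 3.6

(i) Let $g$ be non-constant. If its image $M$ lies in a hyperplane, every point of the cube is a flat maximizer for the normal vector. Then $\Delta(g)=\operatorname{diam}M>0$.

Otherwise, $K$ has non-empty interior. Let $P$ be the convex hull of the images of the $2^d\le D$ vertices of the cube. It lies in a hyperplane. So $\partial K\setminus P$ is a non-empty, relatively open subset of $\partial K$, and it has positive $(D-1)$-dimensional Hausdorff measure. The set $M$ has measure zero, because $g$ is Lipschitz and $d+2\le\max\{3,2^d\}\le D$.

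Choose $x\in\partial K\setminus(P\cup M)$ and a unit vector $v$ with $x\in K_v$. Then $x$ is a convex combination of points $g(u)$ with $u\in T(g,v)$. Since $x\notin P$, one of these maximizers is not a vertex, so it is flat. Since $x\notin M$, their images are not all equal. Hence $\Delta(g)>0$.

Non-constant generators form an open dense subset of $\mathcal G$, so Theorem 3.5(ii) gives the second claim.

(ii) Choose distinct vertices $c_0,\dots,c_D$ of the cube and affinely independent points $x_0,\dots,x_D\in\mathbb R^D$. The functions $\ell_j(u)=\|u-c_j\|_1$ are affine on the cube. Put
$$
\lambda_j=\frac{\prod_{i\ne j}\ell_i}{\sum_l\prod_{i\ne l}\ell_i},\qquad g=\eta\sum_j\lambda_jx_j .
$$
The denominator is positive, so $g$ is smooth, and $g\in\mathcal G$ for small $\eta>0$.

We have $g(c_i)=\eta x_i$, while all other points of the cube are mapped into the interior of the simplex with these vertices. Thus every maximizer of $\langle v,g\rangle$, for $v\ne0$, is some $c_i$. At such a maximizer, the derivative along any edge leaving $c_i$ equals
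$$
\eta\sum_{j\ne i}\frac{\langle v,x_j-x_i\rangle}{\ell_j(c_i)} .
$$
All terms are non-positive, and by affine independence they are not all zero. So $g$ has no flat maximizer.

By the compactness noted in Step 4 of Section 4.3, the generators without flat maximizers form an open set. On this set $\Delta=0$, and Theorem 3.5(i) gives $\mathcal E=0$. ∎

### B.3 Proof of Proposition 3.7

A constant network has error at most $\operatorname{rad}M$, and Lemma C.2 gives the last inequality.

For the lower bound, take any $a,b$ with $g^*(a)\ne g^*(b)$. Choose $v$ and $w$ such that, up to additive constants,
$$
\langle v,g^*(u)\rangle=-\|u-a\|^2\|u-b\|^2,\qquad
\langle w,g^*(u)\rangle=\langle u-a,b-a\rangle\|u-b\|^2 .
$$
Then $T(g^*,v)=\{a,b\}$, and $w$ is orthogonal to $g^*(a)-g^*(b)$. Up to an additive constant,
$$
\langle v+\tau w,g^*(u)\rangle=\|u-b\|^2\big(\tau\langle u-a,b-a\rangle-\|u-a\|^2\big).
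$$
For small $\tau>0$, this expression is non-positive on $N_b$. It is positive at the point $a+\tau(b-a)/2$, which lies in $N_a$. Thus (2) holds, and Lemma 4.3 gives $\mathcal E\ge\|g^*(a)-g^*(b)\|/2$. It remains to maximize over $a$ and $b$. ∎

### B.4 Proof of Proposition 3.8

Choose non-increasing sequences $\alpha_n,\alpha_n'\in(0,1/4]$ tending to zero, such that $\alpha_n/\alpha_n'$ tends to zero along even $n$ and to infinity along odd $n$. Let $\psi_n:[0,1]\to[0,1]$ be smooth and positive exactly on $I_n=(\alpha_n,1-\alpha_n')$.

We choose $\varepsilon_n>0$ and $t_n\ge n$ recursively. First take $\varepsilon_n$ so small that
$$
\varepsilon_n\|\psi_n\|_{C^{n+\lceil\beta\rceil}}\le2^{-n},\qquad \varepsilon_nt_j\le2^{-n}\quad\text{for all }j<n .
$$
Then take $t_n$ so large that
$$
\int_{I_n}e^{-t_n\varepsilon_n\psi_n(u)}\,\mathrm du\le\min\{\alpha_n,\alpha_n'\}.
$$

Put $\psi=\sum_n\varepsilon_n\psi_n$ and $g^*(u)=(2u-1,-\psi(u))$. The function $\psi$ is smooth and vanishes at both endpoints. Its derivatives up to order $\lceil\beta\rceil$ are bounded by one. In particular $\psi\le\min\{u,1-u\}$, so $\|g^*\|\le1$ and $g^*\in\mathcal G$.

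Outside $I_n$ we have $t_n\psi\le1$. Hence the measure $e^{-t_n\psi(u)}\mathrm du$ gives mass at least $\alpha_n/e$ to $[0,\alpha_n]$ and at least $\alpha_n'/e$ to $[1-\alpha_n',1]$. These masses are at most $\alpha_n$ and $\alpha_n'$, respectively, and the mass of $I_n$ is at most $\min\{\alpha_n,\alpha_n'\}$.

For fixed $\sigma$, the remaining factor $e^{-\|g^*\|^2/(2\sigma^2)}$ in the posterior is bounded above and away from zero. Therefore $f_1^*(0,\sigma^2t_n)$ tends to $1$ along even $n$ and to $-1$ along odd $n$. A function with a limit along this ray must have uniform error at least one. ∎

## C Auxiliary results

**Lemma C.1** (Leshno et al., 1993). *Networks with one hidden layer, biases and a continuous non-polynomial activation are dense in the space of continuous functions on any compact subset of $\mathbb R^p$.*

**Lemma C.2** (Jung, 1901). *Every bounded set $A\subset\mathbb R^D$ satisfies*
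$$
\operatorname{rad}A\le\sqrt{\frac{D}{2(D+1)}}\,\operatorname{diam}A .
$$

**Lemma C.3** (Speissegger, 1999; van den Dries, 1998, Chapter 3). *There is an o-minimal expansion of the real field in which $\exp$ and $\Phi$ are definable. Every function $\mathbb R\to\mathbb R$ definable in an o-minimal expansion of the real field is eventually monotone, and so has a limit in $[-\infty,\infty]$ at $+\infty$.*
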